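# A short proof of Trouvé's lower bound for interacting annealing processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $p$ generalized annealing processes on a finite set interact every $r$ steps, each copying its predecessor unless its own state is strictly better. Trouvé proved that, if the virtual energy has a single global minimum, no non-increasing cooling schedule gives this scheme a better convergence exponent than $p$ independent searches. We give a short self-contained proof. The large deviation theory of annealing and the cycle decomposition of the product space are replaced by one inequality, obtained by counting the moves that enter and leave a set.

*Mathematics Subject Classification:* 60J10, 60F10, 93E25

## 1 Introduction

Let $E$ be a finite set, $q$ an irreducible Markov kernel on $E$, and $V:E\times E\to[0,+\infty]$ a cost which is infinite exactly where $q$ vanishes. We are given Markov kernels $(Q_T)_{T>0}$ such that, for some $\kappa\ge1$,

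$$\kappa^{-1}q(x,y)e^{-V(x,y)/T}\le Q_T(x,y)\le\kappa\, q(x,y)e^{-V(x,y)/T}.\tag{1}$$

If $\mu_T$ is the invariant law of $Q_T$, the *virtual energy* is $W(x)=-\lim_{T\to0}T\ln\mu_T(x)$. This limit exists and is finite [5, Chap. 6], and $\min W=0$. Annealing tries to reach a minimum of $W$ by using $Q_{T_n}$ at step $n$, where $T_1\ge\dots\ge T_N>0$. Under a regularity condition on $T\mapsto Q_T$, the best failure probability at time $N$ is of order $N^{-\alpha_0}$, where $\alpha_0$ is the critical exponent recalled in Sect. 2 (see [2, 3, 8]). Thus $p$ independent searches achieve $N^{-p\alpha_0}$.

Azencott and Graffigne [1] studied the following interacting scheme $Z_n=(Z_n^1,\dots,Z_n^p)$, with period $r\ge1$. Given the past, the processors draw independent proposals $Y^k_{n+1}$ with laws $Q^r_{T_{n+1}}(Z_n^k,\cdot)$. Then $Z^1_{n+1}=Y^1_{n+1}$ and, for $k\ge2$,

$$Z^k_{n+1}=\begin{cases}Z^{k-1}_{n+1}&\text{if }W(Y^k_{n+1})\ge W(Z^{k-1}_{n+1}),\\ Y^k_{n+1}&\text{otherwise.}\end{cases}\tag{2}$$

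In the first case we say that processor $k$ *copies*. They conjectured that the interaction cannot improve the exponent. Trouvé [7, Theorem 3] proved this when $W$ has a single global minimum: for some $K>0$ and some $\alpha_{int}\in[\alpha_0,p\alpha_0]$,

$$\sup_{z\in E^p}\ \inf_{T_1\ge\dots\ge T_N}P\big(W(Z_N^p)>0\mid Z_0=z\big)\ge K N^{-\alpha_{int}}\qquad(N\ge1).\tag{3}$$

His proof, the only one we know of, derives information on the cycles of the product chain from large deviation estimates for exit times. It then applies the general lower bound of [8] to that chain.

We prove (3) using neither these estimates nor that lower bound, and without the regularity condition (condition (8) of [7]). We cut the schedule into blocks on which $1/T$ varies by less than one. During the last sufficiently long block, the processors fall one after another into a trap. The later blocks are too short or too cold to release them reliably. Both facts follow from a single inequality, Lemma 3.

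Several ideas come from earlier work. From [7] we keep the use of the ordering of the energies to control escapes, the trapping of one processor at a time by comparison with an independent chain, and the reduction to $r=1$. Balancing the flow of an inhomogeneous annealing chain across cuts is the method of Connors and Kumar [4]; Lemma 3 is a finite-time form of it with an error term. Treating an annealing chain as approximately stationary on long blocks goes back to Tsitsiklis [6].

Section 2 contains the facts we need about the landscape, Sect. 3 the inequality and its consequence for one chain, and Sect. 4 the theorem.

## 2 Basic facts about the energy landscape

### 2.1 Altitudes and the critical exponent

The *altitude* of an edge $(x,y)$ is $W(x)+V(x,y)$. For $x\ne y$, let $A(x,y)$ be the minimum, over paths from $x$ to $y$, of the highest altitude of an edge of the path. Put $A(x,x)=W(x)$. Clearly

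$$A(x,y)\ge W(x),\qquad A(x,z)\le\max\{A(x,y),A(y,z)\}.\tag{4}$$

For $\emptyset\ne S\subsetneq E$, let $h(S)$ be the lowest altitude of an edge from $S$ to $S^c$. The following facts are standard.

**Lemma 1.**

(i) *$W(y)\le W(x)+V(x,y)$ for all $x,y$, and for every $x$ there is a $y$ with $V(x,y)=0$.*

(ii) *$h(S)=h(S^c)$, and $h(S)\le A(x,y)$ whenever $x\in S$, $y\notin S$.*

(iii) *$A$ is symmetric.*

*Proof.* For (i), let $T\to0$ in $\mu_T(y)\ge\mu_T(x)Q_T(x,y)$ and in $\sum_yQ_T(x,y)=1$.

The stationary flows from $S$ to $S^c$ and from $S^c$ to $S$ are equal, and their exponential rates are $h(S)$ and $h(S^c)$. Moreover every path from $x\in S$ to $y\notin S$ contains an edge leaving $S$. This gives (ii).

For $x\neq y$, let $S$ consist of $x$ and the states reachable from $x$ by edges of altitude less than $A(x,y)$. Then $y\notin S$ and $A(x,y)\le h(S)=h(S^c)\le A(y,x)$, which gives (iii). □

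From now on, $W$ has a single global minimum $f$. We put

$$a(x)=A(x,f),\qquad d(x)=a(x)-W(x),$$

and call $d(x)$ the *depth* of $x$. Note that $d(f)=0$.

We recall the definition of $\alpha_0$ from [7]. A *cycle* is a singleton, or a non-empty set $\Pi$ with $\max_{x,y\in\Pi}A(x,y)<\min_{x\in\Pi,\,y\notin\Pi}A(x,y)$. Its exit height is $H_e(\Pi)=\max_{x\in\Pi}\min_{y\notin\Pi}(A(x,y)-W(x))$. If $\Pi_b$ is the largest cycle on which $W$ attains its minimum at $b$, then

$$\alpha_0=\min_{b\ne f}W(b)/H_e(\Pi_b).$$

For $b\ne f$ we have $f\notin\Pi_b$. By (4), every $x\in\Pi_b$ therefore satisfies $a(x)\le a(b)$, and it also satisfies $W(x)\ge W(b)$. Hence

$$H_e(\Pi_b)\le d(b).\tag{5}$$

Cycles play no further role.

### 2.2 Wells and the trap

If $d(x)>0$, the *well* of $x$ is $B(x)=\{y:A(x,y)<a(x)\}$. It contains $x$ and does not contain $f$.

**Lemma 2.** *Let $d(x)>0$. If $y\in B(x)$, then $a(y)=a(x)$, $d(y)>0$ and $B(y)=B(x)$. If $y\notin B(x)$, then $V(x,y)\ge d(x)$.*

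*Proof.* The first assertion follows from (4) and the symmetry of $A$. For the second, $W(x)+V(x,y)\ge A(x,y)\ge a(x)$. □

Fix a state $b$ with $d(b)>0$, and put

$$w=W(b)>0,\qquad H=d(b),\qquad \Delta=\{v:d(v)\ge H\},\qquad D=\bigcup_{v\in\Delta}B(v).$$

We call $D$ the *trap*. We have $b\in\Delta\subset D$ and $f\notin D$. As $E$ is finite, we can fix $\delta\in(0,H]$ such that

$$d(x)\le H-\delta\quad(x\notin\Delta),\qquad A(x,v)\le a(v)-\delta\quad(v\in\Delta,\ x\in B(v)).\tag{6}$$

## 3 From flow balance to hitting times

A step at temperature $T$ has *level* $j=\lceil1/T\rceil\ge1$. By (1), at level $j$,

$$c\,e^{-jV(x,y)}\le Q_T(x,y)\le C\,e^{-jV(x,y)}.\tag{7}$$

Here and below, $c$ and $C$ are positive constants that may change from line to line. They never depend on the level, the temperatures, the number of steps or the initial state.

### 3.1 An inequality for occupation times

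Let $(X_n)$ and $(Y_n)$ be $E$-valued processes adapted to a filtration $(\mathcal F_n)$. Suppose that, given $\mathcal F_n$, $Y_{n+1}$ has law $Q_{T_{n+1}}(X_n,\cdot)$, and that all the temperatures have level $j$. Let $I$ be a random set of times with $\{n\in I\}\in\mathcal F_n$ and $\mathbb E|I|<\infty$. Put

$$m(x)=\mathbb E\,\#\{n\in I:X_n=x\}.$$

**Lemma 3.** *Suppose that $\mathbb E\sum_{n\in I}\big(\mathbf 1_S(X_n)-\mathbf 1_S(Y_{n+1})\big)\le\eta$ for every $S\subset E$. Then for all $x,y\in E$,*

$$m(x)e^{jW(x)}\le C\big(m(y)e^{jW(y)}+\eta\,e^{jA(x,y)}\big).$$

*Proof.* Let $g=m\,e^{jW}$. We may assume $g(x)>g(y)$. Let $t>t'$ be two consecutive values of $g$ in the interval $[g(y),g(x)]$, and let $S=\{g\ge t\}$. Then $x\in S$, $y\notin S$, and $g\le t'$ on $S^c$.

By (7), the expected number of $n\in I$ with $(X_n,Y_{n+1})=(x',y')$ lies between two constant multiples of $g(x')e^{-j(W(x')+V(x',y'))}$. The hypothesis says that the expected number of moves leaving $S$ exceeds that of moves entering $S$ by at most $\eta$. Hence

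$$c\,t\,e^{-jh(S)}\le C\,t'e^{-jh(S^c)}+\eta .$$

By Lemma 1 (ii), $t\le C(t'+\eta e^{jA(x,y)})$. Fewer than $|E|$ such inequalities lead from $g(x)$ to $g(y)$. □

### 3.2 Reaching a deep state

Let $\varepsilon>0$, and put $L_j=|E|+\lceil\varepsilon e^{jH}\rceil$. In this subsection the constants may depend on $\varepsilon$.

**Lemma 4.** *From any initial state, a single annealing chain $(X_n)$ visits $\Delta$ within $3L_j$ steps of level $j$ with probability at least $c\,e^{-jw}$.*

*Proof.* Continue the chain forever at level $j$. By (7) and irreducibility, any given state is visited within $|E|$ steps with probability at least a positive number depending only on $j$. So the stopping times below have finite means, and it is enough to treat large $j$. We use Lemma 3 twice, with $Y_n=X_n$.

Let $\rho$ be the first time $n\ge0$ with $X_n\in\Delta\cup\{f\}$, and take $I=[0,\rho)$. The sum in Lemma 3 telescopes, so $\eta=1$ is admissible. Since $m(f)=0$, we get $m(x)\le Ce^{jd(x)}$. Since $m$ vanishes on $\Delta$, (6) gives $\mathbb E\rho\le Ce^{j(H-\delta)}$, for every initial state and initial time. By Markov's inequality, each successive period of $\lceil 2Ce^{j(H-\delta)}\rceil$ steps contains a visit to $\Delta\cup\{f\}$ with conditional probability at least $1/2$. Therefore

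$$P(\rho>L_j)\le\theta_j:=2\exp(-c\,e^{j\delta}).\tag{8}$$

Now start from $f$. Let $\sigma$ be the first time $n$ at which either $X_n\in\Delta$, or $n\ge L_j$ and $X_n=f$. Put $u=P(X_\sigma\in\Delta)$ and take $I=[0,\sigma)$. The sum telescopes to $\mathbf 1_S(f)-\mathbf 1_S(X_\sigma)$, which vanishes unless $X_\sigma\in\Delta$. So $\eta=u$ is admissible. Again $m$ vanishes on $\Delta$, and for $x\notin\Delta$, (4) gives

$$A(x,b)-W(x)\le\max\{d(x),a(b)\}=w+H.$$

Lemma 3 with $y=b$ yields

$$(1-u)L_j\le\mathbb E\sigma=\sum_xm(x)\le C\,u\,e^{j(w+H)},$$

whence $u\ge c\,e^{-jw}$. By (8), applied from time $L_j$, we have $P(\sigma>2L_j)\le\theta_j$. So from $f$ the chain visits $\Delta$ within $2L_j$ steps with probability at least $c\,e^{-jw}-\theta_j$.

For an arbitrary initial state, we first wait until $\rho$. The required probability is then at least $(1-\theta_j)(c\,e^{-jw}-\theta_j)$, and $\theta_j=o(e^{-jw})$. □

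## 4 Periodically interacting multiple searches

### 4.1 Main result

**Theorem.** *Assume (1), and assume that $W$ has a single global minimum. Let $p,r\ge1$, and let $b$ be a state with $d(b)>0$. There is $K>0$ such that, for all $N\ge1$ and all $T_1\ge\dots\ge T_N>0$,*

$$P\big(W(Z_N^p)>0\mid Z_0=(b,\dots,b)\big)\ge K\,N^{-pW(b)/d(b)}.$$

*In particular, (3) holds with $\alpha_{int}=p\alpha_0$.*

The last assertion follows from the first. If $\alpha_0=+\infty$ there is nothing to prove. Otherwise choose $b$ attaining the minimum that defines $\alpha_0$; by (5), $d(b)>0$ and $W(b)/d(b)\le\alpha_0$.

We assume $r=1$ until Sect. 4.5. The first $k$ processors form a Markov chain by themselves. Call their configuration *ordered* if $W(z^1)\ge\dots\ge W(z^k)$. The configuration $(b,\dots,b)$ is ordered, and by (2) so is $Z_n$ for every $n\ge1$.

### 4.2 Proof for $r=1$. Step 1: staying in the trap

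**Lemma 5.** *There are $c_0,C_0>0$ with the following property. Let $k\le p$, and let the first $k$ processors start from an ordered configuration in $D^k$. The probability that they all remain in $D$ during $\ell$ steps of level $j$ is at least*

$$\max\big\{c_0^{\,\ell},\ 1-C_0(\ell e^{-jH}+e^{-j\delta})\big\}.$$

*Proof.* Say that a *leak* occurs at time $n+1$ if $Z_n^i\in D$ and $Y^i_{n+1}\notin B(Z^i_n)$ for some $i\le k$. Each $Z^i_{n+1}$ is one of $Y^1_{n+1},\dots,Y^i_{n+1}$, so the processors remain in $D$ until the first leak. Every state has an outgoing edge of cost zero, and by Lemma 2 such an edge does not leave a well. This gives the bound $c_0^{\,\ell}$.

Let $\tau$ be the minimum of $\ell$ and the time of the first leak. By Lemma 2 and (7),

$$P(\text{a leak occurs by time }\ell)\le C\,\mathbb E\sum_{n<\tau}\sum_{i\le k}e^{-jd(Z_n^i)}.$$

Call processor $i$ *free* at time $n<\tau$ if $i=1$ or $B(Z^i_n)\ne B(Z^{i-1}_n)$. If it is not free, then $a(Z_n^i)=a(Z_n^{i-1})$, and the ordering gives $d(Z_n^i)\ge d(Z_n^{i-1})$. So, at the cost of a factor $p$, we may keep only the free processors in the sum. Let $I_i$ be the set of times at which $i$ is free, and let $m_i(x)=\mathbb E\,\#\{n\in I_i:Z_n^i=x\}$. Then

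$$P(\text{a leak occurs by time }\ell)\le C\sum_{i\le k}\sum_{x\in D}m_i(x)e^{-jd(x)}.\tag{9}$$

We claim that $I_i$ is a union of at most $p$ intervals. Before $\tau$, a processor can change well only by copying, and it then joins the well of its predecessor. Thus processor 1 never changes well. If processor $i$ changes well at two consecutive occasions $n<n'$, processor $i-1$ must do so in $(n,n']$. By induction, processor $i$ changes well at most $i-1$ times. Finally, suppose that $i$ is free at time $n$ but not at time $n-1$. It has not copied at time $n$, so it has kept its well, and processor $i-1$ must have changed well at time $n$. The claim follows.

Apply Lemma 3 to $X=Z^i$, $Y=Y^i$ and $I=I_i$. We have $Z_n^i=Y_n^i$ for every $n\in I_i$ with $n\ge1$. So the sum telescopes on each interval of $I_i$, and $\eta=p$ is admissible. For $v\in\Delta$ and $x\in B(v)$, using $m_i(v)\le\ell$, we obtain

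$$m_i(x)e^{jW(x)}\le C\big(\ell e^{jW(v)}+e^{jA(x,v)}\big).$$

Multiply by $e^{-ja(x)}=e^{-ja(v)}$. By $d(v)\ge H$ and (6),

$$m_i(x)e^{-jd(x)}\le C(\ell e^{-jH}+e^{-j\delta}),$$

and (9) concludes the proof. □

We now fix $\varepsilon>0$ so that $3pC_0\varepsilon<1-e^{-w}$; this fixes the lengths $L_j$. Let $s_j$ be the lower bound of Lemma 5 for $\ell=3pL_j$. It is also a lower bound for every smaller $\ell$. Each $s_j$ is positive, and since $L_je^{-jH}\to\varepsilon$, we have $s_j\ge e^{-w}$ for all but finitely many $j$. Consequently

$$\inf_{j\ge1}s_j>0,\qquad \prod_{j<l\le J}s_l\ge c\,e^{-w(J-j)}\quad(0\le j\le J).\tag{10}$$

### 4.3 Proof for $r=1$. Step 2: entering the trap

**Lemma 6.** *From any ordered configuration, after $3pL_j$ steps of level $j$, all $p$ processors are in $D$ with probability at least $c\,e^{-pjw}$.*

*Proof.* Let $\sigma_0=0$, and let $\sigma_k$ be the first time at which processors $1,\dots,k$ are all in $D$. Condition on the past up to $\sigma_{k-1}$, on the event $\sigma_{k-1}\le3(k-1)L_j$.

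Generate each proposal as a function of the processor's current state, the temperature and a fresh uniform random variable. Let $X$ be the chain that starts from $Z^k_{\sigma_{k-1}}$, uses the uniform variables of processor $k$, and never copies. It is a single annealing chain, conditionally independent of the first $k-1$ processors. It coincides with $Z^k$ until processor $k$ next copies.

By Lemmas 4 and 5 and by (10), both of the following happen within the next $3L_j$ steps with conditional probability at least $c\,e^{-jw}$:

- processors $1,\dots,k-1$ remain in $D$;
- $X$ visits $\Delta$.

In that case processor $k$ either follows $X$ into $\Delta\subset D$, or first copies a state of $D$. Either way $\sigma_k\le3kL_j$.

By induction, $P(\sigma_p\le3pL_j)\ge c\,e^{-pjw}$. After $\sigma_p$, all the processors remain in $D$ for the remaining steps with probability at least $s_j\ge c$. □

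### 4.4 Proof for $r=1$. Step 3: the whole schedule

Choose an integer $J_0\geq1$ such that

$$\varepsilon e^{J_0H}>1,\qquad C_0\Big(e^{-J_0H}+\sum_{l>J_0}e^{-l\delta}\Big)\le\frac12,$$

and put $J=J_0+\lceil H^{-1}\ln N\rceil$.

Since the schedule is non-increasing, the steps of level $l$ form a block of $n_l\ge0$ consecutive steps, and the blocks come in increasing order of $l$. Call level $l$ *long* if $n_l\ge3pL_l$. No level $l\ge J$ is long, because $L_l>N$ for such $l$. Let $j$ be the largest long level, with $j=0$ if there is none. We cut the run into three parts.

*Up to the end of level $j$.* At that time all the processors are in $D$ with probability at least $c\,e^{-pjw}$. For $j\ge1$, this is Lemma 6 applied to the last $3pL_j$ steps of the block. For $j=0$, the time in question is $0$, and $b\in D$.

*Levels $j+1,\dots,J$.* None of them is long. By (10), the processors remain in $D$ throughout with conditional probability at least $c\,e^{-w(J-j)}$.

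*Levels above $J$.* By Lemma 5, the conditional probability that some processor leaves $D$ is at most

$$C_0\sum_{l>J}\big(n_le^{-lH}+e^{-l\delta}\big)\le C_0\Big(Ne^{-JH}+\sum_{l>J_0}e^{-l\delta}\Big)\le\frac12 .$$

Since $W>0$ on $D$, the Markov property gives

$$P\big(W(Z_N^p)>0\big)\ge c\,e^{-pjw}e^{-w(J-j)}\ge c\,e^{-pwJ}\ge K\,N^{-pw/H}.$$

This proves the theorem for $r=1$.

### 4.5 Proof for $r\ge2$

By Lemma 1 (i), some edge of cost zero leaves $f$, and its endpoint has energy zero. Hence $V(f,f)=0$, so $q$ is aperiodic and $q^r$ is irreducible. The kernels $Q_T^r$ satisfy (1) with the kernel $q^r$, another constant $\kappa$, and the cost $V'(x,y)$ equal to the least total cost of a path of $r$ steps from $x$ to $y$. They have the same invariant laws as $Q_T$, and so the same virtual energy.

Along an optimal such path $x=x_0,\dots,x_r=y$, Lemma 1 (i) gives

$$W(x_i)+V(x_i,x_{i+1})\le W(x)+V'(x,y)\qquad(0\le i<r).$$

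The altitudes for $V'$ are thus at least those for $V$, and the depth of $b$ for $V'$ satisfies $d'(b)\ge d(b)>0$. The scheme with period $r$ is the scheme with period 1 for the kernels $Q_T^r$. The case already proved gives the lower bound $KN^{-pW(b)/d'(b)}\ge KN^{-pW(b)/d(b)}$. □

## 5 Conclusion

The factor $p$ in the exponent comes from Lemma 6, where each processor pays $e^{-jw}$ to enter the trap. Keeping all of them there is, up to constants in the exit estimate, no harder than keeping one. Taking the trap to be the union of all sufficiently deep wells makes Lemma 4 valid from every initial state. This is why nothing needs to be known about the run before its last long block.

Uniqueness of the global minimum ensures that $W>0$ on the trap and that $q$ is aperiodic. Whether this assumption can be removed altogether, as suggested in [7, Remark 2], is not settled here.
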